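# A critical dimension for the Bayesian 'sandwich' in Gaussian regression with fixed covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an ordinary posterior reproduce 'sandwich' inference while its prior treats the working model as plausible? We study this for least squares with $p$ parameters and $n$ fixed covariate values, when the errors are independent and Gaussian with known variances and the mean may be misspecified. We assume a smooth working model and boundedness and identifiability conditions, but no smoothness of the true regression function. Every proper prior on the mean then has a small perturbation whose posterior for the pseudotrue parameter is within $O\{(p^3/n)^{1/4}\}$ standard errors of the sandwich Normal law, in Wasserstein distance. This order cannot be improved in general. For the multiplicative model of a heteroscedastic three-way table, we prove a matching lower bound for every prior that gives a fixed neighborhood of the central part of the model probability at least $e^{-cn}$. The frequentist sandwich needs only $p^2/n\to0$. So in that model, when $n^{1/3}\ll p\ll n^{1/2}$, the sandwich is valid, but a prior can reproduce it only by all but ruling out that neighborhood.

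## 1. Introduction

An analyst who fits a parametric regression usually thinks that the model may be nearly right, and wants inference that remains valid if it is not. A frequentist can fit the model and report a sandwich variance (Huber, 1967; White, 1981). A Bayesian who uses the model's own posterior generally obtains the wrong variance (Kleijn and van der Vaart, 2012).

Li and Rice (2024) recover the sandwich as the Bayes rule for a balanced loss function. They point out two limitations. Their loss depends on the data, so it need not have the coherence of classical Bayes rules, and their method does not cover fixed covariates. These suggest one question. With fixed covariates, is there a prior that takes the working model seriously, and whose ordinary posterior mean and variance match the least squares estimate and its sandwich variance?

For smooth working models and Gaussian errors with known variances, we show that the answer depends on the dimension. Such a prior exists whenever $p^3/n\to0$. Beyond that point there is a standard model for which none exists, although the sandwich itself works up to $p^2/n\to0$.

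### 1.1 Literature review: Bayesian sandwiches and limits on priors

Müller (2013) and Hoff and Wakefield (2013) obtain sandwich posteriors by replacing the likelihood. Fully Bayesian derivations use very flexible models, such as the Bayesian bootstrap (Rubin, 1981) or, for linear regression, that of Szpiro, Rice and Lumley (2010). Jewson (2026) reviews the area. Abadie, Imbens and Zheng (2014) give frequentist methods for fixed covariates.

The closest positive result is that of Xie and Xu (2021). They place a Gaussian process prior on the regression function and prove a Bernstein–von Mises theorem, with a variance of sandwich form, for its projection on a nonlinear model. They take $p$ fixed and the true function smooth. More generally, such theorems rest on approximate invariance of the prior along least favorable directions (Castillo and Rousseau, 2015). Ray and van der Vaart (2020) enforce this by adding a prior component along such a direction, and our construction starts from that idea.

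On the negative side, Robins and Ritov (1997) and Ritov, Bickel, Gamst and Kleijn (2014) show that priors not tailored to the target can fail where simple frequentist methods succeed. In their examples, tailoring the prior repairs the failure. Panov and Spokoiny (2015) give an example in which a particular prior fails once $p$ reaches order $n^{1/3}$, while Katsevich (2023) shows that $p^2/n\to0$ suffices in several smooth parametric models. Our lower bound is of a different kind. The target is specified in advance, and the bound holds for all priors meeting a mass condition, however they are tailored. We know of no earlier bound of this type for the sandwich.

### 1.2 Manuscript outline

Section 2 gives the setting. Section 3 turns any proper prior into a Bayesian sandwich prior, and Section 4 gives the matching lower bound. Section 5 discusses the scope of the results. Proofs are in the Supplementary Material.

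## 2. Sandwich inference with fixed covariates

We observe $n$ independent Gaussian outcomes with unknown means and known variances $\sigma_i^2$. We divide outcomes and means by $\sqrt n$, so that the Euclidean norm $\|\cdot\|$ is a root mean square:
$$Y=f+\epsilon,\qquad \epsilon\sim N(0,\Gamma/n),\qquad \Gamma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2).$$
The working model has mean $\mu_\theta\in\mathbb R^n$, $\theta\in\Theta\subset\mathbb R^p$, and constant variance. We assume $p\le n$ and write
$$\delta=(p/n)^{1/2}.$$
For $x\in\mathbb R^n$, let $\theta(x)$ be a measurably chosen minimizer over $\Theta$ of $L_x(\theta)=\|x-\mu_\theta\|^2/2$. Then $\theta(f)$ is the pseudotrue parameter, or minimal Kullback–Leibler point, and $\hat\theta=\theta(Y)$ is the least squares estimate. Let $D_\theta$ be the $n\times p$ derivative of $\mu_\theta$, and $\ddot\mu_\theta[v,w]$ its second derivative.

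The true mean ranges over a set $\mathcal F$. We assume the following for a constant $A\ge1$.

* **(R1)** $\Theta$ is a closed ball of radius at most $A$, and $A^{-1}I\preceq\Gamma\preceq AI$.
* **(R2)** The map $\theta\mapsto\mu_\theta$ is three times continuously differentiable. On $\Theta$, its norm and the operator norms of its first three derivatives are at most $A$, and $D_\theta^TD_\theta\succeq A^{-1}I$.
* **(R3)** For each $f\in\mathcal F$, we have $\|f\|\le A$, the point $\theta(f)$ is at least $1/A$ from the boundary of $\Theta$, and $L_f(\theta)-L_f(\theta(f))\ge\|\theta-\theta(f)\|^2/(2A)$ on $\Theta$.

For example, (R2) holds for a generalized linear mean whose inverse link has three bounded derivatives and slope bounded away from zero, provided that $n^{-1}\sum_i(x_i^Tv)^2$ is bounded below and $n^{-1}\sum_i(x_i^Tv)^6$ is bounded above over unit vectors $v$. Nothing requires $f$ to be a smooth function of the covariates. Constants $C,c>0$ depend only on $A$ unless a subscript indicates otherwise, and may change from line to line.

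With $H_f$ the Hessian of $L_f$ at $\theta(f)$ and $V_\theta=D_\theta^T\Gamma D_\theta$, the fixed-covariate sandwich variance is
$$S_f=n^{-1}H_f^{-1}V_{\theta(f)}H_f^{-1}.$$
The eigenvalues of $nS_f$ lie between $c$ and $C$.

A Bayesian places a prior $\Pi$ on the mean vector. We write $F$ for this random mean and $\vartheta=\theta(F)$. The symbol $E_f$ denotes expectation when $Y\sim N(f,\Gamma/n)$ and $F$ is then drawn from the posterior. For the data-free inference loss
$$\log|\Sigma|+(\vartheta-d)^T\Sigma^{-1}(\vartheta-d),$$
the Bayes rule $(\hat d,\hat\Sigma)$ is the posterior mean and variance of $\vartheta$ (Li and Rice, 2024, Proposition 2.1). We measure the distance from sandwich inference by
$$\mathcal W(\Pi)=\sup_{f\in\mathcal F}\Big[n\,E_f\,W_2^2\big\{\Pi(\vartheta\in\cdot\mid Y),\,N(\hat\theta,S_f)\big\}\Big]^{1/2},$$
where $W_2$ is the quadratic Wasserstein distance. The factor $n$ puts $\mathcal W$ on the scale of standard errors.

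The distance $W_2$ bounds $\|\hat d-\hat\theta\|$, and also $|(v^T\hat\Sigma v)^{1/2}-(v^TS_fv)^{1/2}|$ for every unit $v$. Hence if $\mathcal W(\Pi)\to0$, the Bayes rule matches least squares and its sandwich standard error for all contrasts at once.

**Proposition 2.1.** *Under (R1)–(R3), the law of $\sqrt n\{\hat\theta-\theta(f)\}$ is within $W_2$ distance $C(p^2/n)^{1/2}$ of $N(0,nS_f)$ for each $f\in\mathcal F$. The improper flat prior on $\mathbb R^n$ has $\mathcal W\le C(p^2/n)^{1/2}$.*

The flat prior gives each observation its own free mean and smooths nothing. We ask how well a prior can do without discarding the working model in this way.

## 3. A Bayesian sandwich from any prior

In a linear model with design matrix $D$, take $F=g+\Gamma Da$ with $g$ fixed and $a$ flat on $\mathbb R^p$. Then $D^T(F-Y)$ has posterior $N(0,D^T\Gamma D/n)$, which gives the sandwich law exactly. In a nonlinear model the directions $\Gamma D_\theta$ move with $\theta$, so we take a short random walk before a final Gaussian step.

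Let $\mathcal Z$ be the set of all $D_\theta v$ and $\ddot\mu_\theta[v,w]$ with $\theta\in\Theta$ and $\|v\|,\|w\|\le1$, and put
$$\|e\|_*=\sup_{z\in\mathcal Z}\langle z,e\rangle .$$
This seminorm measures how much a perturbation $e$ changes the gradient and Hessian of the least squares criterion. Lemma A.1 builds finite sets $\mathcal D_0,\mathcal D_1,\dots$ from nets of $\mathcal Z$. Given any proper prior $\Pi_0$ on $\mathbb R^n$ and a constant $\eta\in(0,1]$, define $\Pi$ as follows.

1. Draw $g_0\sim\Pi_0$ and a number of steps $\nu\ge0$, with probabilities $2^{-\nu-1}$. Start at $g=g_0$.
2. At each step, draw $k\in\mathbb Z^p$ with probabilities $3^{-p}2^{-\|k\|_1}$, then $j\ge0$ with probabilities $2^{-j-1}$, then $z$ uniformly from $\mathcal D_j$. With $\alpha=\eta(n\delta)^{-1/2}k$, replace $g$ by
$$g+\Gamma\{D_{\theta(g)}\alpha+j\delta z\}.$$
3. Draw $a\sim N(0,(n\delta)^{-1}I_p)$ and set $F=g+\Gamma D_{\theta(g)}a$.

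This prior is proper and does not depend on the outcomes.

**Theorem 3.1.** *Assume (R1)–(R3), and let $\eta$ be a sufficiently small constant depending only on $A$. For every proper $\Pi_0$, the prior $\Pi$ has the following properties.*

*(a) Under the prior, $E\|F-g_0\|^2\le C\delta$. The marginal density of $Y$ under $\Pi$ is everywhere at least $(c\delta)^{p/2}$ times that under $\Pi_0$.*

*(b) For every $f\in\mathcal F$ and every $Y\in\mathbb R^n$,*
$$W_2\big\{\Pi(\vartheta\in\cdot\mid Y),N(\hat\theta,S_f)\big\}\le C\delta^{3/2}\big(1+\|Y-f\|_*/\delta\big)^2 .$$

*(c) $\mathcal W(\Pi)\le C(p^3/n)^{1/4}$.*

In particular, $\Pi_0$ may be supported on the working model. Then $\Pi$ concentrates within distance of order $(p/n)^{1/4}$ of the model, and loses only $O(p\log n)$ in log marginal likelihood. Yet if $p^3/n\to0$, its posterior reproduces the sandwich uniformly over $\mathcal F$, including means at a fixed distance from the model. By Proposition 2.1, equal-tailed credible intervals for contrasts then have asymptotically correct coverage.

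## 4. Example: the multiplicative model for a three-way table

Consider a table with $2m$ rows, $m+1$ columns and $J+1$ layers, where $1\le J\le m$. There is one observation per cell. The error variance is $1$ in the first $m$ rows and $2$ in the others. The working model says that each cell mean is the product of a row effect, a column effect and a layer effect.

Let $\mathbf b_0\in\mathbb R^{m+1}$ and $\mathbf c_0\in\mathbb R^{J+1}$ be constant unit vectors. Let $\mathbf a_0\in\mathbb R^{2m}$ be a unit vector that is constant on the first $m$ rows and zero on the rest. We use the parametrization
$$\mu_\theta=(\mathbf a_0+x)\otimes(\mathbf b_0+y)\otimes(\mathbf c_0+z),\qquad \theta=(x,y,z),\quad y\perp\mathbf b_0,\quad z\perp\mathbf c_0 .$$
Thus $n=2m(m+1)(J+1)$ and $p=3m+J$. As $J$ decreases from $m$ to $1$, the order of $p$ increases from $n^{1/3}$ to $n^{1/2}$. For a small absolute constant $\rho$, put
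$$\Theta=\{\|\theta\|\le4\rho\},\qquad \mathcal F=\{\|f-\mu_0\|\le\rho\},\qquad \mathcal M=\{\mu_\theta:\|\theta\|\le\rho/2\}.$$
Conditions (R1)–(R3) hold with an absolute constant $A$ (Section B.2).

### 4.1 The best that any prior can do

**Theorem 4.1.** *There are absolute constants $c_0,c,C,m_0>0$ such that the following holds in this model for $m\ge m_0$. Let $\mathcal P$ be the set of all proper priors on $\mathbb R^n$ with*
$$\Pi\{\mathrm{dist}(F,\mathcal M)\le c_0\}\ge e^{-c_0^2n}.$$
*Then*
$$c\,(p^3/n)^{1/4}\le\inf_{\Pi\in\mathcal P}\mathcal W(\Pi)\le C\,(p^3/n)^{1/4}.$$

Priors in $\mathcal P$ need not be smooth or have bounded support. They may depend on $n$, the design, the variances and the target.

Suppose $J\to\infty$ and $J/m\to0$, so that $n^{1/3}\ll p\ll n^{1/2}$. The frequentist sandwich is valid by Proposition 2.1. By Theorem 4.1, any prior whose posterior stays within a bounded number of standard errors of it must eventually give probability less than $e^{-c_0^2n}$ to the $c_0$-neighborhood of $\mathcal M$.

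### 4.2 Bias in a single contrast

The criterion $\mathcal W$ concerns the whole parameter vector. Under a stronger mass condition, the failure appears as systematic bias in one fixed contrast. We say that the posterior has *parametric risk with constant $M$* if
$$\sup_{f\in\mathcal F}E_f\|\vartheta-\theta(f)\|^2\le Mp/n. \tag{1}$$

**Theorem 4.2.** *For each $M$ there are $c_M,m_M>0$ such that the following holds in this model for $m\ge m_M$. Suppose a proper prior satisfies (1) and*
$$\Pi\{\mathrm{dist}(F,\mathcal M)\le c_M(p/n)^{1/4}\}\ge\exp(-c_M^2\sqrt{np}).$$
*Then there are $f\in\mathcal F$ and a nonrandom unit vector $v$ with*
$$\sqrt n\,\big|v^T\{E_f\hat d-\theta(f)\}\big|\ge c_M(p^3/n)^{1/4}.$$

The exponent has the following informal explanation. A nearly unbiased posterior mean forces the log marginal density of $Y$ to be nearly constant along the directions $\Gamma D_\theta$. With unequal variances, following these directions around a loop of size $\ell$ in the parameter space does not return the mean vector to its start. It leaves an interaction of size $\ell^2$, in any of $e^{cp}$ well-separated directions. When $n\ell^4$ is of order $p$, a probability distribution cannot favor all of these, and must lose about $p$ in log density along a typical loop. This produces a bias of order $p/(n\ell)=(p/n)^{3/4}$.

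## 5. Discussion

With Gaussian errors of known variance, regular working models admit a coherent fixed-covariate Bayesian sandwich when $p=o(n^{1/3})$. Nothing in the loss function needs to depend on the data. The three-way table shows that this range cannot be extended in general. There, for $n^{1/3}\ll p\ll n^{1/2}$, an analyst who wants sandwich inference must either use a prior that nearly excludes the model, or depart from the posterior under the correct likelihood. This gives a reason to study departures such as that of Li and Rice (2024).

The lower bounds have three restrictions. They are proved for one family of models, and say nothing against models such as the linear one. They concern moments, and do not by themselves give the coverage of credible intervals. They also assume that the likelihood uses the true error law. We have not settled whether they persist with a prior on the error law or with random covariates.

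Theorem 3.1(b) holds for every dataset and uniformly in $\Gamma$. If $\Gamma$ is given a prior supported on matrices satisfying (R1), and the construction is applied conditionally, the same bound therefore compares the posterior with a mixture of sandwich laws over the posterior of $\Gamma$. Whether that posterior finds the true variances is a separate question. Finally, the prior of Section 3 establishes existence, and we make no claim that it is convenient to compute with.

## Supplementary Material

## A. Proof of Results in Sections 2 and 3

When $f$ is fixed, we write $D$, $\ddot\mu$, $H$ and $V$ for $D_{\theta(f)}$, $\ddot\mu_{\theta(f)}$, $H_f$ and $V_{\theta(f)}$. By (R3), $H\succeq A^{-1}I$. The definition of $\|\cdot\|_*$ gives
$$\|e\|_*\le A\|e\|,\qquad \|(D_t-D_{t'})^Te\|\le\|t-t'\|\,\|e\|_* \quad (t,t'\in\Theta). \tag{2}$$

### A.1 Two lemmas

The first lemma is the usual chaining argument.

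**Lemma A.1.** *There are sets $\{0\}=\mathcal D_0\subset\mathcal D_1\subset\cdots$ in the unit ball of $\mathbb R^n$, with $|\mathcal D_j|\le e^{Cjp}$, such that*
$$\|e\|_*\le3A\sum_{j\ge1}2^{-j}U_j(e),\qquad\text{where } U_j(e)=\max_{z\in\mathcal D_j}\langle z,e\rangle .$$
*Moreover, $E\|\epsilon\|_*^4\le C\delta^4$.*

*Proof.* The set $\mathcal Z$ is a union of two Lipschitz images of bounded subsets of $\mathbb R^{3p}$. It therefore has $A2^{-j}$-nets $\mathcal Z_j$ of size at most $e^{Cjp}$, with $\mathcal Z_0=\{0\}$. Let $\mathcal D_j$ consist of $0$ and those vectors $2^i(z-z')/(3A)$ of norm at most one, where $z\in\mathcal Z_i$, $z'\in\mathcal Z_{i-1}$ and $1\le i\le j$. Writing a point of $\mathcal Z$ as the telescoping sum of its nearest net points gives the inequality. The Gaussian tail bound and a union bound give $\{EU_j(\epsilon)^4\}^{1/4}\le C\sqrt j\,\delta$. Minkowski's inequality finishes the proof. ∎

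**Lemma A.2.** *Let $f\in\mathcal F$, $e\in\mathbb R^n$ and $\Delta=\theta(f+e)-\theta(f)$. Then*
$$\|\Delta\|\le2A\|e\|_*,\qquad \|H\Delta-D^Te\|\le C\|e\|_*^2, \tag{3}$$
*and for every unit vector $v$,*
$$\big|v^TH\Delta-\langle Dv,e\rangle-\langle\ddot\mu[v,\Delta],e\rangle\big|\le C\|\Delta\|^2(1+\|e\|). \tag{4}$$

*Proof.* Put $t=\theta(f+e)$. Since $t$ minimizes $L_{f+e}$, (R3) gives
$$\|\Delta\|^2/(2A)\le L_f(t)-L_f(\theta(f))\le\langle\mu_t-\mu_{\theta(f)},e\rangle\le\|\Delta\|\,\|e\|_* .$$
This is the first bound.

If $t$ is interior, then $D_t^Te=\nabla L_f(t)=H\Delta+O(\|\Delta\|^2)$. Using (2) gives the second bound in (3), and a Taylor expansion of $D_t$ gives (4).

If $t$ is on the boundary, then $1/A\le\|\Delta\|\le2A$ and $\|e\|_*\ge1/(2A^2)$. The two left sides are at most $C\|e\|_*$ and $C(1+\|e\|)$ respectively, so both bounds again hold. ∎

### A.2 Proof of Proposition 2.1

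By (3) and Lemma A.1,
$$E_f\|\hat\theta-\theta(f)-H^{-1}D^T\epsilon\|^2\le C\delta^4, \tag{5}$$
and $H^{-1}D^T\epsilon\sim N(0,S_f)$. Under the flat prior, $F=Y+\epsilon'$ with $\epsilon'$ an independent copy of $\epsilon$. Applying (3) twice gives
$$\vartheta-\hat\theta=H^{-1}D^T\epsilon'+O(\|\epsilon\|_*^2+\|\epsilon'\|_*^2).$$
Both claims follow, since $\sqrt n\,\delta^2=(p^2/n)^{1/2}$. ∎

### A.3 Proof of Theorem 3.1

Fix $Y$ and $f$, and put $q=1+\|Y-f\|_*/\delta$. Write $|x|^2=x^T\Gamma^{-1}x$.

**Step 1: Integrating out the Gaussian step.** Let $g$ be the endpoint of the walk, and $t=\theta(g)$. Define
$$Q(g)=\min_a\big\{|Y-g-\Gamma D_ta|^2+\delta\|a\|^2\big\}.$$
Let $\bar a$ be the minimizer, and $e=Y-g-\Gamma D_t\bar a$. Apart from the normalizing constant of $N(0,\Gamma/n)$, the density of $Y$ given $g$ is
$$\mathcal L(g)=\det(I+V_t/\delta)^{-1/2}e^{-nQ(g)/2}.$$
Also,
$$D_t^Te=\delta\bar a,\qquad a\mid g,Y\sim N\big(\bar a,\;n^{-1}(V_t+\delta I)^{-1}\big). \tag{6}$$

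The event $\nu=0$ has probability $1/2$, and $Q(g)\le|Y-g|^2$. This gives the marginal density bound in (a). The length of each step of the walk, and of the final step, is bounded by a variable that is independent of $\nu$ and has second moment at most $C\delta$. Since $E\nu^2$ is a finite constant, the rest of (a) follows.

**Step 2: One more step improves the fit.** Put $s=\|\bar a\|/\sqrt\delta$. Let $j\ge0$ be the largest integer with $U_j(e)\ge Aj\delta$. It exists because $U_0=0$ and $U_j(e)\le\|e\|$. Let $z\in\mathcal D_j$ attain $U_j(e)$. The sets $\mathcal D_i$ are nested, so $U_i(e)\le A\delta\max(i,j+1)$ for every $i$. With $T=q+j+s\geq1$, Lemma A.1 gives
$$\|e\|_*\le C(j+1)\delta\le C\delta T. \tag{7}$$

Round each coordinate of $\bar a$ towards zero, to obtain a lattice point $\alpha=\eta(n\delta)^{-1/2}k$. Then
$$\|\alpha\|\le\|\bar a\|,\qquad\|\bar a-\alpha\|\le\eta\sqrt\delta,\qquad\|k\|_1\le ps/\eta .$$
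Let $g'=g+\Gamma(D_t\alpha+j\delta z)$ and $t'=\theta(g')$. Both $\|g-f\|_*$ and $\|g'-f\|_*$ are at most $C\sqrt\delta\,T$. By (3),
$$\|t-\theta(f)\|+\|t'-\theta(f)\|\le C\sqrt\delta\,T. \tag{8}$$

Use $\bar a-\alpha$ as a candidate in the minimum defining $Q(g')$. Its residual is $e-\Gamma(j\delta z+x)$, where $x=(D_{t'}-D_t)(\bar a-\alpha)$. By (2), (7) and (8),
$$\|x\|\le C\eta\delta T,\qquad|\langle x,e\rangle|\le C\eta\delta^2T^2.$$
Expanding the square gives
$$Q(g')\le|e|^2-2j\delta\langle z,e\rangle+Aj^2\delta^2+C\eta\delta^2T^2\le|e|^2-j^2\delta^2+C\eta\delta^2T^2 .$$
Here $C$ does not depend on $\eta$. Since $Q(g)=|e|^2+\delta^2s^2$, we may fix $\eta$ so small that
$$Q(g)-Q(g')\ge\tfrac12\delta^2(s^2+j^2-q^2). \tag{9}$$

**Step 3: Posterior control of $T$.** We compare posterior weights through an injection, a device also used by Hoffmann, Rousseau and Schmidt-Hieber (2015).

Fix $g_0$, and append to each finite sequence of steps the step $(k,j,z)$ just constructed. This map is injective, since deleting the last step reverses it. It multiplies the prior probability of the sequence by
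$$\tfrac12\,3^{-p}\,2^{-\|k\|_1}\,2^{-j-1}|\mathcal D_j|^{-1}\ge e^{-Cp(1+s+j)}.$$
The eigenvalues of $V_t$ and $V_{t'}$ lie between $c$ and $C$, so the determinants in $\mathcal L(g)$ and $\mathcal L(g')$ differ by a factor of at most $e^{Cp}$. By (9) and $n\delta^2=p$, the map multiplies the posterior weight by at least
$$\exp\{p(s^2+j^2)/8-Cpq^2\}.$$

The images have total weight no greater than that of all sequences. Summing over sequences and integrating over $g_0$ therefore gives
$$E\big[e^{p(s^2+j^2)/8}\mid Y\big]\le e^{Cpq^2}.$$
Markov's inequality, integrated over the tail, yields
$$E(T^4\mid Y)\le Cq^4. \tag{10}$$

**Step 4: Coupling.** By (6), a posterior draw can be written as
$$F-Y=-e+n^{-1/2}\Gamma D_t(V_t+\delta I)^{-1/2}Z,$$
where $Z\sim N(0,I_p)$ is independent of $g$. Put $T'=T+\|Z\|/\sqrt p$. By (7), $\|F-f\|_*\le C\delta T'$. Applying (3) to $F$ and to $Y$,
$$H(\vartheta-\hat\theta)=D^T(F-Y)+O(\delta^2T'^2).$$
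By (2) and (6)–(8),
$$\|D^Te\|\le\delta\|\bar a\|+\|t-\theta(f)\|\,\|e\|_*\le C\delta^{3/2}T^2 .$$
The inverse square root is Lipschitz in operator norm on symmetric matrices bounded below by $cI$. So (8) also gives
$$\|D^T\Gamma D_t(V_t+\delta I)^{-1/2}-V^{1/2}\|\le C\sqrt\delta\,T.$$
Combining these bounds,
$$\vartheta=\hat\theta+n^{-1/2}H^{-1}V^{1/2}Z+O(\delta^{3/2}T'^2).$$
Given $Y$, the sum of the first two terms has law $N(\hat\theta,S_f)$. Now (10) proves (b). Lemma A.1 gives $E_fq^4\le C$, and $\sqrt n\,\delta^{3/2}=(p^3/n)^{1/4}$, which proves (c). ∎

## B. Proof of Results in Section 4

### B.1 The redundancy of a prior

This subsection applies to any model satisfying (R1)–(R3). Let $\Pi$ be a proper prior with
$$\Pi(\|F\|\le A+1)\ge e^{-n}. \tag{11}$$
Let $\phi_f$ be the $N(f,\Gamma/n)$ density and $\phi_\Pi=\int\phi_x\,\Pi(dx)$. The *redundancy* of the prior at $f$ is
$$R(f)=E_f\log\{\phi_f(Y)/\phi_\Pi(Y)\}\ge0 .$$

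We first record a tail bound. With $|\cdot|$ as in Section A.3, Bayes' formula and (11) give
$$E\big(e^{n|Y-F|^2/2}\mid Y\big)=\Big\{\int e^{-n|Y-x|^2/2}\,\Pi(dx)\Big\}^{-1}\le e^{Cn(1+\|Y\|^2)}.$$
So posterior moments of $F$ grow at most polynomially in $\|Y\|$. Markov's inequality and the $\chi^2$ tail bound for $\|\epsilon\|^2$ also give
$$P_f(\|F-f\|^2>C+x)\le2e^{-cnx}\qquad(x\ge0,\ f\in\mathcal F). \tag{12}$$

We use the classical identities that $\nabla\log\phi_\Pi(Y)=n\Gamma^{-1}\{E(F\mid Y)-Y\}$ (Brown, 1971), and that $E(F\mid Y)$ has Jacobian $n\,\mathrm{Var}(F\mid Y)\Gamma^{-1}$. Polynomial growth justifies differentiation under the expectation and Gaussian integration by parts. Thus $R$ is continuously differentiable, and
$$\nabla R(f)=-n\Gamma^{-1}E_f(F-f),\qquad E_f\,\mathrm{Var}(F\mid Y)=E_f\{(F-f)\epsilon^T\}. \tag{13}$$

Put $h(f)=[\{p+R(f)\}/n]^{1/2}$, so that $h(f)\ge\delta$.

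**Lemma B.1.** *If $B$ is a nonrandom matrix with $n$ rows and at most $p$ columns, then*
$$E_f\|B^T(F-f)\|^2\le4A\|B\|^2h(f)^2 .$$

*Proof.* Put $x=\sqrt n\,\Gamma^{-1/2}(F-f)$ and $\xi=\sqrt n\,\Gamma^{-1/2}\epsilon$. Let $P$ be the orthogonal projection on the range of $\Gamma^{1/2}B$. We have
$$\Lambda:=\phi_\Pi(Y)/\phi_f(Y)=\int e^{\langle\xi,x\rangle-\|x\|^2/2}\,d\Pi .$$
Define $\Lambda'$ in the same way with $(I-P)x$ in place of $x$. Then $E_f\Lambda'=1$, and
$$\Lambda'/\Lambda=E\big(e^{\|Px\|^2/2-\langle\xi,Px\rangle}\mid Y\big).$$
Two applications of Jensen's inequality give
$$E_f\{\|Px\|^2/2-\langle\xi,Px\rangle\}\le E_f\log\Lambda'-E_f\log\Lambda\le R(f).$$
Since $\langle\xi,Px\rangle\le\|Px\|^2/4+\|P\xi\|^2$, we obtain $E_f\|Px\|^2\le4\{R(f)+p\}$. Finally, $B^T(F-f)=n^{-1/2}B^T\Gamma^{1/2}Px$. ∎

Define
$$\mathrm{bias}=\sup_{f\in\mathcal F}\|E_f\hat d-\theta(f)\|,\qquad \mathrm{gap}=\sup_{f\in\mathcal F}\big(E_f\|\hat d-\hat\theta\|^2\big)^{1/2}.$$
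The next lemma says that if both are small, then $R$ changes slowly along the directions $\Gamma D_{\theta(f)}$.

**Lemma B.2.** *Assume (1) and (11). If $f\in\mathcal F$ and $h=h(f)\le1$, then for all $t\in\Theta$ and unit vectors $v$,*
$$|\langle\nabla R(f),\Gamma D_tv\rangle|\le C_M\,n\big\{\mathrm{bias}+h\cdot\mathrm{gap}+\delta^{3/2}h^{1/2}+h\|t-\theta(f)\|\big\}.$$

*Proof.* Put $e=F-f$ and $\Delta=\vartheta-\theta(f)$. By (13), the left side is $n|E_f\langle D_tv,e\rangle|$. By Lemma B.1, replacing $D_t$ with $D$ changes this by at most $Cnh\|t-\theta(f)\|$.

Since $\|\Delta\|\le2A$, the bounds (1) and (12) give
$$E_f\{\|\Delta\|^2(1+\|e\|)^2\}\le C_M\delta^2+Ce^{-n}\le C_M\delta^2 .$$
Inequality (4) implies $\|D^Te\|\le C\|\Delta\|(1+\|e\|)$, so $E_f\|D^Te\|^2\le C_M\delta^2$. Let $B$ be the $n\times p$ matrix $\ddot\mu[v,\cdot\,]$. Taking expectations in (4),
$$|E_f\langle Dv,e\rangle|\le C\cdot\mathrm{bias}+|E_f\langle\Delta,B^Te\rangle|+C_M\delta^2 . \tag{14}$$

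Let $\Omega=E_f\,\mathrm{Var}(F\mid Y)$, which is positive semidefinite. Both $B^T\epsilon$ and $D^T\epsilon$ have second moment at most $C\delta^2$. By (13), Lemma B.1 and Cauchy–Schwarz,
$$\mathrm{tr}(B^T\Omega B)=E_f\langle B^Te,B^T\epsilon\rangle\le Ch\delta,\qquad \mathrm{tr}(D^T\Omega D)=E_f\langle D^Te,D^T\epsilon\rangle\le C_M\delta^2. \tag{15}$$

Now decompose
$$\Delta=(\vartheta-\hat d)+(\hat d-\hat\theta)+\{\hat\theta-\theta(f)-H^{-1}D^T\epsilon\}+H^{-1}D^T\epsilon .$$
We bound the absolute value of the expected inner product of each term with $B^Te$.

* The first term has posterior mean zero, so $B^Te$ may be centered at its posterior mean. By (1) and (15), the contribution is at most $C_M\delta(h\delta)^{1/2}$.
* The second contributes at most $Ch\cdot\mathrm{gap}$, by Lemma B.1.
* The third contributes at most $Ch\delta^2$, by (5) and Lemma B.1.
* The fourth contributes $|\mathrm{tr}(B^T\Omega DH^{-1})|$, by (13). Cauchy–Schwarz for the form defined by $\Omega$, with (15), bounds this by $C_M\delta(h\delta)^{1/2}$.

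Substitute these in (14) and use $\delta\le h\le1$. ∎

### B.2 Regularity of the multiplicative model

From now on we work in the model of Section 4. The map $\mu$ is trilinear in its factors, so its derivatives are bounded by absolute constants on the unit ball. Also, $D_0$ is an isometry. Hence, for small $\rho$ and all $t\in\Theta$ and $f\in\mathcal F$,
$$\|D_t\|\le2,\qquad D_t^TD_t\succeq I/2,\qquad\nabla^2L_f(t)\succeq I/2 .$$
Strong convexity gives
$$\|t-\theta(f)\|\le2\|D_t^T(f-\mu_t)\|. \tag{16}$$
Taking $t=0$ shows that $\|\theta(f)\|\le2\rho$. This verifies (R1)–(R3). Also $\mathcal M\subset\mathcal F$.

If $\mu_t=\mathbf a\otimes\mathbf b\otimes\mathbf c$, the range of $D_t$ is the tangent space
$$\{x\otimes\mathbf b\otimes\mathbf c+\mathbf a\otimes y\otimes\mathbf c+\mathbf a\otimes\mathbf b\otimes z\},$$
with $x,y,z$ unrestricted. We have $\Gamma=\Gamma_0\otimes I\otimes I$, where $\Gamma_0\mathbf a_0=\mathbf a_0$ and $\Gamma_0\mathbf u_i=2\mathbf u_i$ for the last $m$ coordinate vectors $\mathbf u_1,\dots,\mathbf u_m$. Since $3m\le p\le4m$ and $2m^2J\le n\le8m^2J$,
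$$\delta^2\le2/m,\qquad \delta J\le\sqrt2,\qquad 1/m\le2\delta. \tag{17}$$

### B.3 A trade-off between prior mass and accuracy

**Proposition B.3.** *For each $M$ there is $c_M>0$ with the following property. Suppose $\delta^{3/4}\le r\le c_M$, and a proper prior satisfies (1) and*
$$\Pi\{\mathrm{dist}(F,\mathcal M)\le r\}\ge e^{-nr^2}.$$
*Then $\mathrm{bias}+r\cdot\mathrm{gap}\ge c_M\delta^{3/2}$.*

*Proof.* Taking $c_M$ small makes $r$ and $\delta$ small, and by (17) makes $m$ large. The mass condition implies (11). We find a point of small redundancy and a point of larger redundancy, and join them by a path to which Lemma B.2 applies.

**Step 1: A point of small redundancy.** We have $nr^2=pr^2/\delta^2\ge pr^{-2/3}$. So $\mathcal M$ has an $r$-net with at most $(C/r)^p\le e^{nr^2}$ points. Some $f_1\in\mathcal M$ therefore has $\Pi(\|F-f_1\|\le2r)\ge e^{-2nr^2}$. Restrict the integral defining $\phi_\Pi$ to this ball and apply Jensen's inequality. Since $\Gamma\succeq I$,
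$$R(f_1)\le2nr^2+n(2r)^2/2=4nr^2 .$$

**Step 2: A point of larger redundancy.** Let $\iota>0$ be the mutual information between a fair random sign and that sign plus independent $N(0,2)$ noise. Put $K=\lceil10nr^2/(\iota m)\rceil$. Then $K\le Cr^2/\delta^2$, and $K\le mJ$ for small $r$.

Take orthonormal bases $\mathbf w_1,\dots,\mathbf w_m$ of $\mathbf b_0^\perp$ and $\mathbf e_1,\dots,\mathbf e_J$ of $\mathbf c_0^\perp$. Let $\mathcal I$ be the first $K$ pairs $(k,i)$, with $k\le J$ and $i\le m$, in lexicographic order. For independent fair signs $\omega_{ijk}$, define
$$\Xi=n^{-1/2}\sum_{(k,i)\in\mathcal I}\sum_{j=1}^m\omega_{ijk}\,\mathbf u_i\otimes\mathbf w_j\otimes\mathbf e_k=:\sum_k\Xi_k\otimes\mathbf e_k .$$
Then $\|\Xi\|\le Cr$. If $Y\sim N(\mu_0+\Xi,\Gamma/n)$, the mutual information satisfies $I(\omega;Y)\ge\iota Km$.

An $m\times m$ matrix of independent signs has operator norm at most $C\sqrt m$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). So the event
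$$\mathcal G=\{\max_k\|\Xi_k\|_{\rm op}\le C\delta\}$$
has probability at least $1-2me^{-m}$. By the chain rule, for large $m$ the mutual information conditional on this event is at least
$$\iota Km-\log2-2me^{-m}Km\log2\ge\iota Km/2\ge5nr^2 .$$

For any distribution on means, the average of $R$ equals the mutual information plus the Kullback–Leibler divergence of the resulting mixture from $\phi_\Pi$. The divergence is nonnegative. We may therefore fix signs in $\mathcal G$ for which
$$R(\mu_0+\Xi)\ge5nr^2 .$$

**Step 3: A loop that creates an interaction.** Producing a new direction by a small loop is the basic device of sub-Riemannian geometry (Montgomery, 2002). Here the loop is explicit.

Fix $\mathbf u\in\{\mathbf u_1,\dots,\mathbf u_m\}$ and a unit vector $\mathbf w\perp\mathbf b_0$. Put
$$\mathbf a=\mathbf a_0\cos\varphi+\mathbf u\sin\varphi,\qquad \mathbf b=\mathbf b_0\cos\psi+\mathbf w\sin\psi,$$
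and let $\mathbf a'=d\mathbf a/d\varphi$ and $\mathbf b'=d\mathbf b/d\psi$. Let $\varphi$, $\psi$ and a scalar $\zeta$ vary with time. The matrix $G=\mathbf a\otimes\mathbf b+\zeta\,\mathbf a'\otimes\mathbf b'$ has velocity
$$\dot G=(\dot\varphi-\zeta\dot\psi)\,\mathbf a'\otimes\mathbf b+\{(\dot\psi-\zeta\dot\varphi)\mathbf a+\dot\zeta\mathbf a'\}\otimes\mathbf b'.$$
With $\gamma(\varphi)=(1+\sin^2\varphi)^{1/2}$, we have $\Gamma_0\mathbf a=\gamma(\gamma\mathbf a+\gamma'\mathbf a')$. So the vector in braces is a multiple of $\Gamma_0\mathbf a$ provided that
$$\frac{d}{ds}(\gamma\zeta)=\gamma'(\varphi)\,\dot\psi . \tag{18}$$
Under (18), for any fixed $\mathbf c$, the tensor $\dot G\otimes\mathbf c$ is $\Gamma$ times a tangent vector at $\mathbf a\otimes\mathbf b\otimes\mathbf c$. The remainder $\zeta\,\mathbf a'\otimes\mathbf b'\otimes\mathbf c$ is orthogonal to that tangent space.

Given $|\lambda|\le C\delta$, put $\varphi_1=\sqrt\delta$ and $\psi_1=\lambda/\gamma'(\varphi_1)=O(\sqrt\delta)$. Start at $\zeta=0$, and solve (18) while $(\varphi,\psi)$ follows the rectangle
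$$(0,0)\to(\varphi_1,0)\to(\varphi_1,\psi_1)\to(0,\psi_1)\to(0,0).$$
As $\gamma'(0)=0$, the product $\gamma\zeta$ changes only on the second side, where it changes by $\lambda$. The loop therefore takes $\mathbf a_0\otimes\mathbf b_0$ exactly to $\mathbf a_0\otimes\mathbf b_0+\lambda\,\mathbf u\otimes\mathbf w$. Its length is at most $C\sqrt\delta$.

**Step 4: The path.** We construct a piecewise smooth path $f_s$ in $\mathcal F$ from $f_1$ to $\mu_0+\Xi$, together with $t_s\in\Theta$ and $v_s\in\mathbb R^p$, such that
$$\dot f_s=\Gamma D_{t_s}v_s,\qquad\|t_s-\theta(f_s)\|\le C\delta^{3/2}. \tag{19}$$

First move within $\mathcal M$ from $f_1=\mu_{(x,y,z)}$ to $\mu_0$, by shrinking $x$, then $y$, then $z$ to zero. While $x$ shrinks, the velocity has the form $x'\otimes\mathbf b\otimes\mathbf c=\Gamma(\Gamma_0^{-1}x'\otimes\mathbf b\otimes\mathbf c)$. Afterwards it is a tangent vector with first factor $\mathbf a_0$, and so is fixed by $\Gamma$. Thus (19) holds with $t_s=\theta(f_s)$.

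Next add the nonzero terms $\Xi_k\otimes\mathbf e_k$ in turn. Let $\tau=\rho/4$ and $\mathbf c^\pm=\mathbf c_0\cos\tau\pm\mathbf e_k\sin\tau$, so that
$$\Xi_k\otimes\mathbf e_k=(2\sin\tau)^{-1}(\Xi_k\otimes\mathbf c^+-\Xi_k\otimes\mathbf c^-).$$
Between loops, the current point has the form $\mathbf a_0\otimes\mathbf b_0\otimes\mathbf c+X$, where $X$ is the interaction added so far. For each $k$, proceed as follows.

* Rotate $\mathbf c$ from $\mathbf c_0$ to $\mathbf c^+$, holding $X$ fixed.
* Add the first term of the last display one row at a time. Each row is $\lambda\,\mathbf u_i\otimes\mathbf w\otimes\mathbf c^+$, with $\mathbf w\perp\mathbf b_0$ a unit vector and $|\lambda|\le C\delta$. It is added by following $G\otimes\mathbf c^++X$ around the loop of Step 3.
* Rotate $\mathbf c$ to $\mathbf c^-$, add the second term in the same way, and rotate back to $\mathbf c_0$.

The velocity condition in (19) holds on the loops by Step 3, and on the rotations because $\Gamma_0\mathbf a_0=\mathbf a_0$. In both cases we take $\mu_{t_s}=\mathbf a\otimes\mathbf b\otimes\mathbf c$. We have $\|X\|\le Cr$, so
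$$\|f_s-\mu_0\|\le\tau+C\sqrt\delta+Cr\le\rho .$$
Also $\|t_s\|\le\tan\tau+C\sqrt\delta$, so $t_s\in\Theta$.

It remains to check the second condition in (19). Regard $X$ as a trilinear form. It vanishes if its first argument is $\mathbf a_0$ or its second is $\mathbf b_0$. During rotations it is therefore orthogonal to the tangent space, and (16) gives $t_s=\theta(f_s)$. During the loops for index $k$,
$$X=\sum_{l<k}\Xi_l\otimes\mathbf e_l+B^+\otimes\mathbf c^++B^-\otimes\mathbf c^-,$$
where $B^\pm$ is $\pm\Xi_k/(2\sin\tau)$ with some rows set to zero. For $\mathbf c=\mathbf c^\pm$ we have $\mathbf c\perp\mathbf e_l$ when $l<k$. The definition of $\mathcal G$ and (17) give
$$\|X(\cdot,\cdot,\mathbf c)\|_{\rm op}\le C\delta,\qquad\|X(\mathbf u,\mathbf w,\cdot)\|\le C\delta\sqrt J\le C\sqrt\delta .$$
Since $|\varphi|,|\psi|\le C\sqrt\delta$, it follows that
$$\|X(\cdot,\mathbf b,\mathbf c)\|+\|X(\mathbf a,\cdot,\mathbf c)\|+\|X(\mathbf a,\mathbf b,\cdot)\|\le C\delta^{3/2}.$$
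Hence $\|D_{t_s}^T(f_s-\mu_{t_s})\|=\|D_{t_s}^TX\|\le C\delta^{3/2}$, and (16) proves (19).

The path has $2K$ loops and $3\lceil K/m\rceil$ rotations, and $\|v_s\|\le C\|\dot f_s\|$. Using (17) and $r^2\ge\delta^{3/2}$,
$$\int\|v_s\|\,ds\le C(1+K/m+K\sqrt\delta)\le Cr^2\delta^{-3/2}. \tag{20}$$

**Step 5: Conclusion.** Follow the path until $R$ first equals $5nr^2$. This happens by Steps 1 and 2, and $R$ has then increased by at least $nr^2$. Up to that time, $h(f_s)\le\sqrt6\,r\le1$. Lemma B.2, (19) and (20) give
$$nr^2\le C_M\,nr^2\delta^{-3/2}\big(\mathrm{bias}+r\cdot\mathrm{gap}+\delta^{3/2}r^{1/2}\big).$$
If $c_M$ is small enough, the last term contributes at most $nr^2/2$. The proposition follows. ∎

### B.4 Proof of Theorem 4.1

For the lower bound we may suppose $\mathcal W(\Pi)\le(p^3/n)^{1/4}=\sqrt n\,\delta^{3/2}$. By the triangle inequality and (5),
$$\big(E_f\|\vartheta-\theta(f)\|^2\big)^{1/2}\le\delta^{3/2}+(\mathrm{tr}\,S_f)^{1/2}+\big(E_f\|\hat\theta-\theta(f)\|^2\big)^{1/2}\le C\delta .$$
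So (1) holds with an absolute constant $M$. Let $c_0\le1$ be the corresponding constant in Proposition B.3, and take $r=c_0$. By (17), this is permitted for large $m$.

We have $\mathrm{gap}\le\mathcal W(\Pi)/\sqrt n$, and (5) gives $\mathrm{bias}\le\mathrm{gap}+C\delta^2$. Therefore
$$2\mathcal W(\Pi)/\sqrt n+C\delta^2\ge c_0\delta^{3/2}.$$
For large $m$, this gives $\mathcal W(\Pi)\ge(c_0/4)(p^3/n)^{1/4}$.

For the upper bound, apply Theorem 3.1 to any $\Pi_0$ supported on $\mathcal M$. By part (a) and Markov's inequality, $\Pi\{\mathrm{dist}(F,\mathcal M)\le c_0\}\ge1-C\delta/c_0^2$. Thus $\Pi\in\mathcal P$ for large $m$, and part (c) applies. ∎

### B.5 Proof of Theorem 4.2

By (1), Jensen's inequality and (5), $\mathrm{gap}\le C_M\delta$. Let $c'_M$ be the constant of Proposition B.3. Choose $c_M>0$ with $c_M(1+C_M)\le c'_M/2$, and take $r=c_M\sqrt\delta$. Then $nr^2=c_M^2\sqrt{np}$, and $\delta^{3/4}\le r\le c'_M$ for large $m$. Proposition B.3 gives
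$$\mathrm{bias}\ge(c'_M-c_MC_M)\delta^{3/2}>c_M\delta^{3/2}.$$
Choose $f\in\mathcal F$ at which the bias vector has norm above $c_M\delta^{3/2}$, and let $v$ be its direction. ∎
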